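\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Sharp Knudsen number thresholds for the Sobolev stability of the periodic
semiconductor Boltzmann equation and its asymptotic-preserving loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the Sobolev error analysis of Asymptotic-Preserving Neural
Networks (APNNs) extends beyond weak potentials. We consider the linear semiconductor Boltzmann
equation on the torus, with a smooth time-independent potential of any size and a smooth kernel
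bounded above and below. The particle flow and the collision frequency define a critical Knudsen
number $\kappa$. For $\e\le\e_0<\kappa/k$, the micro-macro loss measured in $H^k$ controls the
$H^k$ error, uniformly in $\e$ and with a constant linear in the final time. For $\e>\kappa/k$,
the best constant grows exponentially in time, and we find its exact rate. In one dimension,
$\kappa$ is explicit. If, in addition, the kernel is constant and the potential has nondegenerate
critical points, smooth solutions have a second threshold, $\kappa/(k-\frac12)$. Below it they all
converge in $H^k$. Above it, generic ones converge in $L^2$ while their $H^k$ norms grow at an
explicit exponential rate. For analytic potentials, the solution with Maxwellian initial data
grows in this way for all but finitely many $\e$ above the threshold.
\end{abstract}

\section{Introduction}

The semiconductor Boltzmann equation describes electrons that are accelerated by an electric field
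and scattered by a crystal \cite{MRS}. As the Knudsen number $\e$ decreases, its behavior changes
from kinetic transport to drift-diffusion. Residual-based neural network solvers have difficulty
following this change. The Asymptotic-Preserving Neural Networks (APNNs) of Jin, Ma and Wu
\cite{JMW} address this by building the loss from the micro-macro decomposition \cite{LM}.

Liu, Wang, Zhu and Zhu \cite{LWZZ} constructed an APNN for the semiconductor model. Their Theorem~2
estimates the $H^1$ error in terms of the loss, uniformly in $\e$ and with exponential decay in
time, and they indicate an extension to $H^k$. The argument assumes periodic boundary conditions
and a potential that is small in $C^2$. The smallness comes from the Sobolev hypocoercivity theory
of Mouhot and Neumann \cite[Theorem 3.2]{MN}, which Briant \cite{Briant} made uniform in $\e$ in
the absence of a field. Wan and Liu \cite{WL} later analyzed an APNN with an $H^1$ loss for the
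linearized Boltzmann equation, also without a field.

In weighted $L^2$ spaces, no smallness is needed. This is known from the work of H\'erau
\cite{Herau} and of Dolbeault, Mouhot and Schmeiser \cite{DMS}, and it has recently been shown for
semiconductor models with boundaries \cite{CLW} and with Pauli exclusion \cite{Tosh}. Han-Kwan and
L\'eautaud \cite{HL} characterized exponential $L^2$ decay by averages of the collision frequency
along trajectories. Results on derivatives are more restrictive. For instance, decay of the Fisher
information for the relaxation model was proved without a potential by Evans \cite{Evans}, and for
nearly quadratic potentials by Monmarch\'e \cite{Mon}. One may ask whether such restrictions are
only technical.

In this work, we show that a restriction is necessary and identify it exactly. It compares the
rate at which the field separates nearby trajectories with the rate of collisions along them.
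Theorem~\ref{thm:loss} gives, in any dimension, a number $\kappa$ such that the $H^k$ estimate
holds when $k\e<\kappa$ and fails when $k\e\ge\kappa$. In particular, every smooth potential is
allowed in the diffusive regime. In one dimension, Theorem~\ref{thm:1d} gives
\[
\kappa=\frac{\lambda(0)}{\mu},\qquad \mu^2=\max\{\phi''(x):\ \phi'(x)=0\},
\]
where $\phi$ is the potential and $\lambda(0)$ is the collision frequency of an electron at rest.

The lower bound in Theorem~\ref{thm:loss} uses highly oscillatory errors, so it does not tell us
how a fixed smooth solution behaves. Theorem~\ref{thm:smooth} answers this in one dimension, for a
constant kernel $\sigma$ and nondegenerate critical points. The threshold moves by half a
derivative: the $H^k$ norm of a generic smooth solution grows at the rate
$((k-\frac12)\e\mu-\sigma)/\e^2$ whenever this number is positive. For example, take the kernel
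$\sigma=2$ and the Maxwellian initial data used in \cite{LWZZ}, and let $\phi=\cos^2\pi x$. Then the
$H^1$ norm and the Fisher information grow exponentially for all but finitely many
$\e>2\sqrt2/\pi\approx0.90$.

To our knowledge, neither threshold has been obtained before. Lyapunov exponents are known to govern
Sobolev growth for the linearized Euler equations, through the work of Vishik \cite{Vishik} and of
Shvydkoy and Latushkin \cite{SL}, and we borrow the use of wave packets from that theory. Here we
must also treat the gain term, which does not smooth in space, the limit $\e\to0$, and individual
smooth solutions.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:NN} defines the loss and its
stability constant. The three theorems are stated and proved in Section~\ref{sec:analysis}.
Section~\ref{sec:ex} gives examples, and the last section lists what remains open. Two lemmas that
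adapt known methods are proved in the Appendix.

\section{The model and micro-macro decomposition}
\label{sec:model}

\noindent\textbf{The semiconductor Boltzmann equation.}
Let $\T^d=\R^d/\mathbb Z^d$ and $z=(x,v)\in\T^d\times\R^d$. We study
\begin{equation}\label{Boltz}
\e\,\partial_tf+Xf=\frac1\e\,\mathcal Q(f),\qquad X=v\cdot\nabla_x+\nabla\phi\cdot\nabla_v,
\end{equation}
where
\[
\mathcal Q(f)(v)=\int\sigma(v,w)\big(M(v)f(w)-M(w)f(v)\big)\,dw,\qquad M(v)=\pi^{-d/2}e^{-|v|^2}.
\]
Throughout the paper, $\phi\in C^\infty(\T^d)$ is independent of time. The kernel $\sigma$ is
symmetric, smooth and bounded with all its derivatives, and $\sigma\ge\sigma_0>0$. The collision
frequency is $\lambda(v)=\int\sigma(v,w)M(w)\,dw\ge\sigma_0$. The equilibrium of unit mass is
$f_\infty=\rho_\infty M$, with $\rho_\infty=e^{2\phi}/\int e^{2\phi}dx$.

\medskip
\noindent\textbf{The symmetrized form.}
As in \cite{MN,LWZZ}, we measure $h=f/\sqrt{f_\infty}$. Since $Xf_\infty=0$, it solves
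\begin{equation}\label{hom}
\partial_th+\frac1\e Xh=\frac1{\e^2}Lh,\qquad L=K-\lambda,\qquad
Kh=\int\sigma(v,w)\sqrt{M(v)M(w)}\,h(w)\,dw .
\end{equation}
We write $\|\cdot\|_s$ for the norm of $H^s(\T^d\times\R^d)$ with symbol $(1+|\zeta|^2)^{s/2}$,
and $\|\cdot\|$, $(\cdot,\cdot)$ for the $L^2$ norm and product. Let $P$ be the orthogonal
projection onto $\sqrt M$ in $L^2_v$, and let $h^\perp=h-Ph$. The operator $X$ is skew-symmetric,
$L$ is bounded on every $H^k$, and
\[
LP=PL=0,\qquad PXP=0,\qquad (Lh,h)\le-\sigma_0\|h^\perp\|^2 .
\]
The mass is $m(h)=(h,\sqrt{f_\infty})$, and we put $h^\circ=h-m(h)\sqrt{f_\infty}$. Let $\cS$ be
the space of smooth functions that decay rapidly in $v$ together with all their derivatives. The
solution operator $S_\e(t)$ of \eqref{hom} preserves the mass, every $H^k$, and $\cS$.

\medskip
\noindent\textbf{The micro-macro system.}
Let $\Pi f=M\int f\,dv$, and write $f=\rho M+\e g$ with $\Pi g=0$. Then \eqref{Boltz} is equivalent
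to the vanishing of the two residuals of \cite{LWZZ},
\begin{equation}\label{res}
\begin{aligned}
d^{(1)}&=\partial_t\rho+\nabla_x\cdot\int vg\,dv,\\
d^{(2)}&=\e^2\partial_tg+\e(I-\Pi)Xg+v\cdot(\nabla\rho-2\rho\nabla\phi)M-\mathcal Q(g).
\end{aligned}
\end{equation}

\section{The neural network approach}
\label{sec:NN}

\noindent\textbf{The error equation.}
An APNN represents $\rho$ and $g$ by trial functions $\rho_\theta$ and $g_\theta$ with
$\Pi g_\theta=0$. Put $f_\theta=\rho_\theta M+\e g_\theta$. By \eqref{res}, the error
$h=(f_\theta-f)/\sqrt{f_\infty}$ satisfies
\begin{equation}\label{err}
\partial_th+\frac1\e Xh=\frac1{\e^2}Lh+a+\frac1\e\,b,\qquad Pa=a,\quad Pb=0,
\end{equation}
where $a=d^{(1)}M/\sqrt{f_\infty}$ and $b=d^{(2)}/\sqrt{f_\infty}$. Note that $h$ determines $a$
and $b$, and that $h^\circ$ solves \eqref{err} with sources $a^\circ$ and $b$.

\medskip
\noindent\textbf{The loss and its stability constant.}
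For an integer $k\ge0$, define
\[
\cR_k=\|h(0)\|_k^2+\int_0^T\big(\|a\|_k^2+\|b\|_k^2\big)\,dt,\qquad
\cC_k(\e,T)=\sup_{h\ne0}\ \frac{\sup_{t\le T}\|h(t)\|_k^2}{\cR_k},
\]
where $h$ ranges over $C^\infty([0,T];\cS)$. Apart from normalization and the equilibrium weight,
$\cR_0$ is the periodic version of the loss in \cite{LWZZ}, and $\cR_1$ is a loss of the type used
in \cite{WL}. We do not fix an architecture. Any family of networks whose errors approximate all
such $h$, in the norms that appear in the quotient, has the same constant $\cC_k$.

\section{Analysis results}
\label{sec:analysis}

\subsection{Preliminaries}

Let $\Phi_t$ be the flow of $Y(z)=(v,\nabla\phi(x))$. It is symplectic, so it preserves volume and
$|D\Phi_t^{\,}(z)^{-1}|=|D\Phi_t(z)|\ge1$ in the Euclidean operator norm. Its derivatives of positive
order are bounded on bounded time intervals. Define
\begin{equation}\label{gamma}
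A_t(z,\e)=|D\Phi_t(z)|\exp\Big(-\frac1\e\int_0^t\lambda(\Phi_sz)\,ds\Big),\qquad
\gamma(\e)=\lim_{t\to\infty}\frac1t\log\sup_zA_t(z,\e).
\end{equation}
By submultiplicativity, the limit exists and equals the infimum over $t>0$. As a function of
$1/\e\in[0,\infty)$, $\gamma$ is nonnegative at $0$, and its difference quotients lie between
$-\sup\lambda$ and $-\sigma_0$. Hence there is a unique $\kappa\in(0,\infty]$ such that
$\gamma(\e)$ has the sign of $\e-\kappa$. We call $\kappa$ the \emph{critical Knudsen number}.

For a solution of \eqref{err} and a number $c\ge0$, put
\begin{align*}
\cN_j(h)&=\sup_{t\le T}e^{ct}\|h\|_j^2+\int_0^Te^{ct}\big(\|h\|_j^2+\e^{-2}\|h^\perp\|_j^2\big)\,dt,\\
\cI_j&=\|h(0)\|_j^2+\int_0^Te^{ct}\big(\|a\|_j^2+\|b\|_j^2\big)\,dt .
\end{align*}
Constants denoted by $C$ never depend on $T$. The first lemma is the estimate of \cite{DMS}, with
scaling and sources.

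\begin{lemma}\label{lem:L2}
For each $\e_0>0$ there are $c_0,C>0$ such that $\cN_0(h)\le C\,\cI_0$ whenever $0<\e\le\e_0$,
$0\le c\le c_0$ and $m(h)\equiv0$.
\end{lemma}

The second is a velocity averaging lemma. Let $[u]_k$ denote the norm of $H^{k+1/2}_x(H_v^{-3/2})$.

\begin{lemma}\label{lem:av}
If $u\in C^1([0,T];\cS)$ and $k\ge0$ is an integer, then
\[
\int_0^T[u]_k^2\,dt\le C\|u(0)\|_k^2+C\int_0^T\big(\|u\|_k^2+\|\partial_tu+Xu\|_k^2\big)\,dt .
\]
\end{lemma}

Both are proved in the Appendix. The kernel of $K$ is a Schwartz function of $(v,w)$, so
$\|Ku\|_{k+1/2}\le C[u]_k$. By interpolation, for every $\delta>0$,
\begin{equation}\label{Ksmall}
\|Ku\|_k\le\delta[u]_k+C_\delta\|u\| .
\end{equation}
The third lemma concerns the particles that have not collided. Their semigroup, generated by
$-X-\lambda/\e$, is
\[
U_\e(\tau)g=\exp\Big(-\frac1\e\int_0^\tau\lambda\circ\Phi_{-s}\,ds\Big)\,g\circ\Phi_{-\tau}.
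\]

\begin{lemma}\label{lem:U}
Let $k\ge1$, $0<\e_1\le\e_0$ and $\beta>k\gamma(k\e_0)$. Then
$\|U_\e(\tau)g\|_k\le Ce^{\beta\tau}\|g\|_k$ for all $\tau\ge0$ and $\e\in[\e_1,\e_0]$.
\end{lemma}

\begin{proof}
Choose $\beta'<\beta$ and $\tau_0>0$ with $\sup_zA_{\tau_0}(z,k\e_0)^k\le e^{\beta'\tau_0}$. In
$D^jU_\e(\tau_0)g$, the only term with $j$ derivatives of $g$ is the damping factor times the
pullback of the tensor $D^jg$ by $\Phi_{-\tau_0}$. Use the Hilbert--Schmidt norm on tensors. Since
$|D\Phi_{\tau_0}|\ge1$ and $\e\le\e_0$, a change of variables gives
\[
\|D^jU_\e(\tau_0)g\|\le e^{\beta'\tau_0}\|D^jg\|+C\sum_{i<j}\|D^ig\|,\qquad 0\le j\le k .
\]
This system is triangular, so $n$ iterations give
$\|U_\e(n\tau_0)g\|_k\le C(1+n)^ke^{\beta'n\tau_0}\|g\|_k$. The remaining time, of length less than
$\tau_0$, costs a constant.
\end{proof}

\subsection{Stability of the loss function}

\begin{theorem}\label{thm:loss}
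Let $d\ge1$, let $\phi$ and $\sigma$ be as in Section~\ref{sec:model}, and let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $k\e_0<\kappa$, there are $c,C>0$ such that, for all $0<\e\le\e_0$ and $t\ge0$, the
solutions of \eqref{err} satisfy
\begin{equation}\label{main}
\|h^\circ(t)\|_k^2\le Ce^{-ct}\|h(0)\|_k^2+C\int_0^te^{-c(t-s)}\big(\|a\|_k^2+\|b\|_k^2\big)\,ds .
\end{equation}
Moreover, $T\le\cC_k(\e,T)\le C(1+T)$.
\item[(ii)] For all $\e,t>0$, the norm of $S_\e(t)$ on the functions of zero mass in $H^k$ is at
least $e^{k\gamma(k\e)t/\e}$. Thus \eqref{main} fails, for any $c,C>0$, when $k\e\ge\kappa$.
\item[(iii)] If $k\e>\kappa$, then
\[
\lim_{T\to\infty}\frac1T\log\cC_k(\e,T)=\frac{2k\gamma(k\e)}{\e}>0 .
\]
\item[(iv)] For all $\e>0$ and $0<t\le T$, there are errors $h_n$ with $\cR_{k-1}\to0$ and
$\inf_n\|h_n(t)\|_k>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the diffusive regime.} Let $m(h)\equiv0$ and $0\le c\le c_0$. We show that
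$\cN_k(h)\le C\cI_k$ for $\e\le\e_1$, where $\e_1$ is small and depends on $k$, $\phi$ and
$\sigma$. By Lemma~\ref{lem:L2} and induction, it suffices to prove
\begin{equation}\label{ind}
\cN_j(h)\le C\,\Xi_j,\qquad \Xi_j:=\cI_j+\cN_{j-1}(h)+\e^2\cN_j(h),\qquad 1\le j\le k .
\end{equation}

For $|\alpha|=j$, let $q=[\partial_x^\alpha,X]h$. This is a sum of terms
$F(x)\cdot\nabla_v\partial_x^{\alpha'}h$ with $F$ smooth and $|\alpha'|\le j-1$. The operators
$P\nabla_v$ and $\nabla_vP$ are bounded, and $P\nabla_vP=0$. Therefore
\[
\|Pq\|\le C\|h^\perp\|_{j-1},\qquad \|q\|\le C\big(\|h\|_{j-1}+\|h^\perp\|_j\big).
\]
The function $\partial_x^\alpha h$ solves \eqref{err} with sources
$\partial_x^\alpha a-\e^{-1}Pq$ and $\partial_x^\alpha b-q^\perp$. Integration by parts gives
$|m(\partial_x^\alpha h)|\le C\|h\|$. Lemma~\ref{lem:L2}, applied to $(\partial_x^\alpha h)^\circ$,
now yields $\cN_0(\partial_x^\alpha h)\le C\Xi_j$. This controls the pure $x$ derivatives of $h$.
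It also controls the whole contribution of $Ph$ to $\cN_j(h)$, because velocity derivatives of $Ph$
fall on $\sqrt M$.

The microscopic part $w=h^\perp$ solves
\[
\partial_tw+\frac1\e Xw+\frac\lambda{\e^2}w=\frac1{\e^2}Kw+\frac1\e\big(PXw-XPh+b\big).
\]
Let $\partial$ be a derivative of order $j$ that contains at least one velocity derivative. It
contains at most $j-1$ derivatives in $x$, so
\begin{gather*}
\|\partial Kw\|+\|[\partial,\lambda]w\|\le C\|w\|_{j-1},\qquad \|\partial XPh\|\le C\|Ph\|_j,\\
\|[\partial,X]w\|+\|\partial PXw\|\le C\|w\|_j .
\end{gather*}
By Young's inequality,
\[
\frac d{dt}\|\partial w\|^2+\frac{\sigma_0}{\e^2}\|\partial w\|^2
\le C\big(\e^{-2}\|w\|_{j-1}^2+\|w\|_j^2+\|Ph\|_j^2+\|b\|_j^2\big).
\]
Multiply by $e^{ct}$ and integrate, with $\e$ so small that $2c_0\e^2\le\sigma_0$. The right-hand
side contributes at most $C\Xi_j$. This proves \eqref{ind}.

\medskip
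\emph{Step 2: the kinetic regime.} Let $\e\in[\e_1,\e_0]$ and $\beta>k\gamma(k\e_0)$. Put
$u(\tau)=e^{-\beta\tau}h(\e\tau)$ and $F(\tau)=e^{-\beta\tau}(\e a+b)(\e\tau)$, so that
\[
\partial_\tau u+Xu+(\beta+\lambda/\e)u=\e^{-1}Ku+F .
\]
Apply Duhamel's formula, and Lemma~\ref{lem:U} with a slightly smaller exponent. Young's convolution
inequality gives, on $[0,T/\e]$,
\[
\|u\|_{L^\infty H^k}+\|u\|_{L^2H^k}\le C\big(\|u(0)\|_k+\|Ku\|_{L^2H^k}+\|F\|_{L^2H^k}\big).
\]
By \eqref{Ksmall} and Lemma~\ref{lem:av},
\[
\|Ku\|_{L^2H^k}\le C\delta\big(\|u(0)\|_k+\|u\|_{L^2H^k}+\|F\|_{L^2H^k}\big)+C_\delta\|u\|_{L^2L^2}.
\]
Taking $\delta$ small, we obtain
\begin{equation}\label{kin}
\|u\|_{L^\infty H^k}\le C\big(\|u(0)\|_k+\|F\|_{L^2H^k}+\|u\|_{L^2L^2}\big).
\end{equation}
The constant is uniform for $\e\in[\e_1,\e_0]$ and for $\beta$ in compact subsets of
$(k\gamma(k\e_0),\infty)$.

If $k\e_0<\kappa$, choose $c\in(0,c_0]$ with $-c\e_0/2>k\gamma(k\e_0)$. Apply \eqref{kin} to
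$h^\circ$ with $\beta=-c\e/2$, and bound the last term by Lemma~\ref{lem:L2}. Together with Step~1,
this proves \eqref{main}. Since $\frac d{dt}m(h)=m(a)$, we also have
\begin{equation}\label{mass}
|m(h(t))|^2\le2(1+T)\cR_0 .
\end{equation}
Hence $\cC_k\le C(1+T)$. The choice $h=t\sqrt{f_\infty}$ gives $\cC_k\ge T$, and (i) follows.

\medskip
\emph{Step 3: wave packets.} Complex data may be used, since complexification does not change the
norm of $S_\e(t)$. Fix $t=\e\tau$, a unit vector $\zeta\in\R^{2d}$, and a smooth $\chi$ with small
compact support and $\|\chi\|=1$. Let $h_n$ solve \eqref{hom} with
\[
h_n(0)=\big(n^{-k}\chi(z)e^{in\zeta\cdot z}\big)^\circ .
\]
Then $\|h_n(0)\|_k\to1$ and $\|h_n(0)\|_{k-1}\to0$. On $[0,t]$, the functions $h_n$ are bounded in
$H^k$ and tend to zero in $L^2$. Lemma~\ref{lem:av} and \eqref{Ksmall} show that $Kh_n\to0$ in
$L^2(0,t;H^k)$. Thus $h_n(t)-U_\e(\tau)h_n(0)\to0$ in $H^k$. In $U_\e(\tau)h_n(0)$, only the terms
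with $k$ derivatives on the phase survive in the limit, so
\[
\lim_{n\to\infty}\|h_n(t)\|_k^2=\int|\chi(z)|^2\,|D\Phi_\tau(z)^{-\top}\zeta|^{2k}
\exp\Big(-\frac2\e\int_0^\tau\lambda(\Phi_sz)\,ds\Big)dz>0 .
\]
Here $a=b=0$, so taking real or imaginary parts proves (iv). Now concentrate $\chi$ at a point, and
optimize over that point and $\zeta$. The norm in (ii) is at least $\sup_zA_\tau(z,k\e)^k$. This is
at least $e^{k\gamma(k\e)\tau}$, because the limit in \eqref{gamma} is an infimum. This proves (ii)
and the lower bound in (iii).

For the upper bound in (iii), apply \eqref{kin} to $h^\circ$ with $\e_1=\e_0=\e$ and any
$\beta>k\gamma(k\e)>0$. Lemma~\ref{lem:L2} with $c=0$ gives
$\|h^\circ(t)\|_k^2\le Ce^{2\beta t/\e}\cR_k$, and \eqref{mass} controls the mass.
\end{proof}

We remark on the inequality $\|f_\theta-f\|_{H^1}^2\le Ce^{-ct}\cR$ in the proof of
\cite[Theorem 2]{LWZZ}, where $\cR$ is an $L^2$ loss. As a statement about arbitrary trial functions,
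it needs two changes even when $\phi=0$. By (iv), the loss must contain as many derivatives as the
error norm. Since $\cC_k\ge T$, the factor $e^{-ct}$ cannot multiply the whole loss. Estimate
\eqref{main} makes both changes.

\subsection{The critical Knudsen number in one dimension}

From now on $d=1$. Define $\mu\ge0$ by $\mu^2=\max\{\phi''(x):\phi'(x)=0\}$. The potential energy
is $-\phi$, so $\mu^2$ is the largest curvature at the top of a barrier. We use the compact
invariant sets
\[
\Omega_i=\{v^2/2-\phi(x)\le 1+i-\min\phi\},\qquad i=0,1 .
\]

\begin{theorem}\label{thm:1d}
If $d=1$, then $\kappa=\lambda(0)/\mu$, with $\kappa=\infty$ when $\mu=0$. The limit in
Theorem~\ref{thm:loss}(iii) equals $2(k\e\mu-\lambda(0))/\e^2$. Moreover,
$\sup_z|D\Phi_t|\le C_\delta e^{(\mu+\delta)t}$ for all $\delta>0$ and $t\ge0$.
\end{theorem}

\begin{proof}
Suppose that $Y(z)\ne0$, and let $y_t=|Y(\Phi_tz)|$. We have $D\Phi_tY=Y\circ\Phi_t$ and
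$\det D\Phi_t=1$. In the moving orthonormal frame with first vector $Y/|Y|$, the matrix of $D\Phi_t$
is therefore upper triangular, with diagonal entries $y_t/y_0$ and $y_0/y_t$. The frame turns with
speed at most $\sup|DY|$, so this matrix solves a triangular linear system with bounded
coefficients. Variation of constants for the off-diagonal entry gives
\begin{equation}\label{frame}
|D\Phi_t(z)|\le\frac{y_t}{y_0}+\frac{y_0}{y_t}+Cy_0y_t\int_0^t\frac{ds}{y_s^2}.
\end{equation}
Thus $D\Phi_t$ grows at most linearly on each periodic orbit. Outside $\Omega_0$, conservation of
energy makes $y_s$ and $y_0$ uniformly comparable, so $|D\Phi_t|\le C(1+t)$ there.

On $\Omega_0$ we use Schreiber's theorem \cite{Sch}: for a continuous subadditive cocycle $F_t$ over
a flow on a compact metric space, $\lim t^{-1}\max F_t$ is the supremum of $\lim t^{-1}\int F_t$
over all ergodic invariant probability measures. We take $F_t=\log A_t$. With one degree of freedom,
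every orbit is periodic or converges to an equilibrium. By Poincar\'e recurrence, each ergodic
measure is carried by a periodic orbit or an equilibrium. A periodic orbit contributes at most
$-\sigma_0/\e$. An equilibrium $(x_0,0)$ contributes $\sqrt{\max(\phi''(x_0),0)}-\lambda(0)/\e$.
Hence
\[
\mu-\frac{\lambda(0)}\e\le\gamma(\e)\le\max\Big\{\mu-\frac{\lambda(0)}\e,\,-\frac{\sigma_0}\e\Big\}.
\]
This gives the first two claims. The same argument with $1/\e=0$ gives the third.
\end{proof}

\subsection{Growth of smooth solutions}

We now assume that $\sigma$ is constant and that all critical points of $\phi$ are nondegenerate.
Then $L=\sigma(P-I)$, $\mu>0$ and $\kappa=\sigma/\mu$. Fix a saddle $z_0=(x_0,0)$ with
$\phi'(x_0)=0$ and $\phi''(x_0)=\mu^2$.

\begin{theorem}\label{thm:smooth}
Let $d=1$, let $\sigma$ be constant, and let $\phi$ have only nondegenerate critical points. For an
integer $k\ge1$, put
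\[
\omega_k=\frac{(k-\frac12)\e\mu-\sigma}{\e^2}.
\]
Let $f=\sqrt{f_\infty}\,h$ solve \eqref{Boltz} with $h(0)=h_0\in\cS$.
\begin{enumerate}
\item[(i)] If $\omega_k<0$, then $\|h^\circ(t)\|_k$ decays exponentially.
\item[(ii)] If $\omega_k>0$, then for every $h_0$ outside a closed hyperplane of $\cS$, and every
bounded open neighborhood $O$ of $z_0$,
\begin{equation}\label{rate}
\lim_{t\to\infty}\frac1t\log\|h(t)\|_k=\lim_{t\to\infty}\frac1t\log\|f(t)\|_{H^k(O)}=\omega_k .
\end{equation}
\item[(iii)] If $\phi$ is real analytic and $f(0,x,v)=M(v)$, then \eqref{rate} holds for all but
finitely many of the $\e$ for which $\omega_k>0$.
\end{enumerate}
\end{theorem}

The half derivative appears because strong stretching occurs only in a thin strip around the
separatrices. A wave packet can be placed inside this strip, whereas a fixed smooth function has
little $L^2$ mass there. The next lemma makes this precise; for related integral estimates on planar
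flows, see \cite{BM}. Write $\|g\|_{k,p}=\|g\|_{W^{k,p}}+\|g\|_k$.

\begin{lemma}\label{lem:flow}
If $k\ge1$, $2<p<\infty$ and $\beta>(k-\frac12+\frac1p)\mu$, then
$\|g\circ\Phi_{-t}\|_k\le Ce^{\beta t}\|g\|_{k,p}$ for $t\ge0$.
\end{lemma}

\begin{proof}
The reflection $v\mapsto-v$ conjugates $\Phi_{-t}$ to $\Phi_t$, so we work with $\Phi_t$. Below,
$\delta>0$ is arbitrarily small and $C$ depends on it. For $j\ge2$, differentiation of the flow
equation gives
\[
D^j\Phi_t=\int_0^t(D\Phi_{t-s}\circ\Phi_s)\,G_j(s)\,ds .
\]
Here $G_j$ is a sum, with bounded coefficients, of products of lower derivatives of $\Phi_s$ whose
orders add up to $j$. By induction, Theorem~\ref{thm:1d} and its proof give
\begin{equation}\label{sup}
|D^j\Phi_t|\le Ce^{(j\mu+\delta)t}\ \text{ everywhere},\qquad
|D^j\Phi_t|\le Ce^{\delta t}\ \text{ outside }\Omega_0 .
\end{equation}

We claim that
\begin{equation}\label{L1}
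\int_{\Omega_1}|D\Phi_t|\,dz\le C(1+t)^2 .
\end{equation}
By nondegeneracy, $|Y|$ is comparable on $\Omega_1$ to the distance from the finite set of
equilibria. Let $\Lambda=\sup|DY|$, so that $|D\Phi_t|\le e^{\Lambda t}$. The set
$\{y_0\le e^{-\Lambda t}\}$ has area $O(e^{-2\Lambda t})$ and contributes $O(1)$. On the rest of
$\Omega_1$, we have $y_s\ge e^{-2\Lambda t}$ for $s\le t$. Since the flow preserves area, the
integral of $y_s^{-2}$ over this region is at most $C(1+t)$, and that of $y_s^{-1}$ is at most $C$.
Now \eqref{frame} gives \eqref{L1}.

Let $F=\chi D\Phi_t$, where $\chi$ is a smooth cutoff supported in $\Omega_1$ and equal to one near
$\Omega_0$. For $|\alpha|=j-1$, integration by parts, \eqref{sup} and \eqref{L1} give
\[
\|\partial^\alpha F\|^2\le C\|F\|_{L^1}\|\partial^{2\alpha}F\|_{L^\infty}\le Ce^{((2j-1)\mu+\delta)t}.
\]
Interpolating with \eqref{sup}, we obtain
\begin{equation}\label{Lq}
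\|D^j\Phi_t\|_{L^q(\Omega_0)}\le Ce^{((j-1/q)\mu+\delta)t},\qquad q\ge2 .
\end{equation}
A derivative of $g\circ\Phi_t$ of order $j\in[1,k]$ is a sum of terms
$(D^ig\circ\Phi_t)\,D^{j_1}\Phi_t\cdots D^{j_i}\Phi_t$ with $j_1+\dots+j_i=j$. On $\Omega_0$, estimate
the first factor in $L^p$, the second by \eqref{Lq} with $1/q=1/2-1/p$, and the others by
\eqref{sup}. Outside $\Omega_0$, use $\|g\|_k$ and the second bound in \eqref{sup}.
\end{proof}

Put $\nu=\sigma/\e$ and $u(t)=e^{\nu t}h(\e t)$. Then
\begin{equation}\label{ueq}
\partial_tu+Xu=\nu Pu,\qquad u(0)=h_0 .
\end{equation}
We also consider \eqref{ueq} for complex $\nu$. The Duhamel series shows that $u(t)$ is an entire
function of $\nu$ with values in each $H^j$, locally uniformly in $t$, and that
$\|u(t)\|\le e^{|\nu|t}\|h_0\|$.

\begin{lemma}\label{lem:upper}
Let $k$, $p$ and $\beta$ be as in Lemma~\ref{lem:flow}, and let $u_\beta=e^{-\beta t}u$. Uniformly
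for $\nu$ in bounded subsets of $\mathbb C$,
\[
\sup_{t\ge0}\|u_\beta\|_k^2+\int_0^\infty[u_\beta]_k^2\,dt
\le C\|h_0\|_{k,p}^2+C\int_0^\infty\|u_\beta\|^2\,dt .
\]
\end{lemma}

\begin{proof}
Duhamel's formula and Lemma~\ref{lem:flow}, with a slightly smaller exponent, give on any finite
interval
\[
\sup\|u_\beta\|_k^2+\int\|u_\beta\|_k^2\,dt\le C\|h_0\|_{k,p}^2+C\int\|Pu_\beta\|_{k,p}^2\,dt .
\]
By Lemma~\ref{lem:av}, we may add $\int[u_\beta]_k^2\,dt$ to the left-hand side. Write
$Pu=r(x)\sqrt M$, so that $\|r\|_{H^{k+1/2}(\T)}\le C[u]_k$. The embedding
$H^{k+1/2}(\T)\subset W^{k,p}(\T)$ is compact for every finite $p$. Hence
$\|Pu\|_{k,p}\le\delta[u]_k+C_\delta\|u\|$ for every $\delta>0$. Absorb the first term and let the
interval grow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{Step 1: upper bounds.} For the datum $h_0^\circ$, Lemma~\ref{lem:L2} gives
$\|u(t)\|\le Ce^{(\nu-c)t}$ with some $c>0$. Lemma~\ref{lem:upper}, with $p$ large, then gives
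$\|u(t)\|_k\le Ce^{\beta t}$ for every $\beta>\max\{(k-\frac12)\mu,\nu-c\}$. This proves (i) and the
upper bounds in \eqref{rate}.

From now on, fix an integer $N\ge k+1$, and let $\nu$ range over the disc $|\nu|<k\mu$. For any
$h_0\in\cS$, Lemma~\ref{lem:upper} and the bound $\|u\|\le e^{|\nu|t}\|h_0\|$ give
\begin{equation}\label{top}
\|u(t)\|_{N+1}\le C_\delta\,e^{((N+1/2)\mu+\delta)t}\qquad\text{for every }\delta>0 .
\end{equation}
By the Sobolev embeddings in dimensions two and one,
\begin{align*}
\|u\|_{C^{N-1}}&\le C\|u\|_{N+1/8}\le C\|u\|_N^{7/8}\|u\|_{N+1}^{1/8},\\
\|Pu\|_{C^N}&\le C\|r\|_{H^{N+5/8}(\T)}\le C[u]_N^{7/8}[u]_{N+1}^{1/8}.
\end{align*}
Apply Lemma~\ref{lem:upper} at the orders $j=N$ and $j=N+1$, with $p=4$ and
$\beta=(j-\frac15)\mu$. The interpolated exponent is $(N-\frac3{40})\mu$. H\"older's inequality in
time therefore gives, uniformly in $\nu$,
\begin{equation}\label{integrable}
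\int_0^\infty e^{-(N-1/20)\mu t}\big(\|u\|_{C^{N-1}}+\|Pu\|_{C^N}\big)\,dt
\le C\|h_0\|_{N,4}^{7/8}\|h_0\|_{N+1,4}^{1/8}.
\end{equation}

\medskip
\emph{Step 2: derivatives across the unstable manifold.} Let $z(s)$ be a trajectory, and let
$w'(s)=DY(z(s))w(s)$. Write $[w]^N$ for the evaluation of an $N$-linear form at $(w,\dots,w)$.
Differentiate \eqref{ueq} $N$ times, recalling that $X=Y\cdot\nabla$. The terms with at most one
derivative on $Y$ form a total derivative along the trajectory, and we get
\begin{equation}\label{jet}
\frac d{ds}\Big(D^Nu(s,z(s))[w(s)]^N\Big)=R(s,z(s))[w(s)]^N .
\end{equation}
The tensor $R$ consists of $\nu D^NPu$ and the terms with at least two derivatives on $Y$. It is
continuous, linear in $h_0$ and entire in $\nu$, and
$|R|\le C(\|u\|_{C^{N-1}}+\|Pu\|_{C^N})$.

The matrix $DY(z_0)$ has eigenvalues $\pm\mu$, and $e_-=(1,-\mu)$ is an eigenvector for $-\mu$.
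Define
\begin{equation}\label{ell}
\ell_\nu(h_0)=D^Nh_0(z_0)[e_-]^N+\int_0^\infty e^{-N\mu s}R(s,z_0)[e_-]^N\,ds .
\end{equation}
By \eqref{integrable}, $\ell_\nu$ is a continuous linear functional on $\cS$. The integral converges
uniformly in $\nu$, so $\ell_\nu(h_0)$ is holomorphic in the disc.

Let $z$ lie on the unstable manifold of $z_0$. Then $DY(\Phi_sz)-DY(z_0)$ decays exponentially as
$s\to-\infty$. By Levinson's theorem \cite[Chapter 3, Theorem 8.1]{CL}, an integrable perturbation of
a constant system with distinct real eigenvalues has solutions asymptotic to each of its
exponential solutions. Thus $J'=DY(\Phi_sz)J$ has a solution $J_z$ with $e^{\mu s}J_z(s)\to e_-$ as
$s\to-\infty$. Integrate \eqref{jet} over $[0,t]$, with
\[
z(s)=\Phi_{s-t}z,\qquad w(s)=e^{-\mu t}J_z(s-t).
\]
We have $|w(s)|\le C_ze^{-\mu s}$. For fixed $s$, we have $z(s)\to z_0$ and $w(s)\to e^{-\mu s}e_-$
as $t\to\infty$. By \eqref{integrable} and dominated convergence,
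\begin{equation}\label{limit}
\lim_{t\to\infty}e^{-N\mu t}D^Nu(t,z)[J_z(0)]^N=\ell_\nu(h_0).
\end{equation}
This also holds at $z=z_0$, with $J_{z_0}(s)=e^{-\mu s}e_-$.

\medskip
\emph{Step 3: the lower bound.} Suppose that $0<\nu<(k-\frac12)\mu$, which means $\omega_k>0$, and
that $\ell_\nu(h_0)\ne0$. Let $W\subset O$ be a compact arc of the local unstable manifold. Take
$\chi\in C_c^\infty(O)$ equal to one near $W$. By \eqref{limit} and Fatou's lemma,
$\|D^Nu(t)\|_{L^2(W)}^2\ge ce^{2N\mu t}$ for large $t$, with $c>0$. The trace inequality
$\|g\|_{L^2(W)}^2\le C\|g\|\,\|g\|_1$ and interpolation give
\[
ce^{2N\mu t}\le C\|\chi u\|_N\|\chi u\|_{N+1}\le C\|\chi u\|_k^{\vartheta}\,\|u\|_{N+1}^{2-\vartheta},
\qquad\vartheta=\frac1{N+1-k}.
\]
Inserting \eqref{top}, we find
\[
\liminf_{t\to\infty}\frac1t\log\|\chi u(t)\|_k
\ge\frac{2N-(2-\vartheta)(N+\frac12)}{\vartheta}\,\mu=\Big(k-\frac12\Big)\mu .
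\]
Recall that $h(t)=e^{-\nu t/\e}u(t/\e)$, and that $f_\infty$ is smooth and positive. With Step~1,
this proves \eqref{rate} whenever $\ell_\nu(h_0)\ne0$.

\medskip
\emph{Step 4: generic data.} Choose $\psi\in C_c^\infty(\R^2)$ with $D^N\psi(0)[e_-]^N=1$. For large
$n$, let $h_0=n^{-N}\psi(n(z-z_0))$. The first term in \eqref{ell} equals one. Since
$\|h_0\|_{N,4}=O(n^{-1/2})$ and $\|h_0\|_{N+1,4}=O(n^{1/2})$, the second term is $O(n^{-3/8})$ by
\eqref{integrable}. Thus $\ell_\nu$ is not the zero functional, and its kernel is a closed
hyperplane. This proves (ii).

\medskip
\emph{Step 5: Maxwellian data.} Now $\phi$ is analytic and $h_0=\rho_\infty^{-1}\sqrt{f_\infty}$,
which does not depend on $\e$. The local stable manifold of $z_0$ is an analytic curve, and an
analytic vector field on a line can be linearized analytically at a simple zero. Extending the
linearizing coordinate by the flow gives an analytic map $\Gamma:\R\to\T\times\R$ with
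\[
\Gamma(0)=z_0,\qquad\Gamma'(0)=e_-,\qquad\Phi_t\Gamma(y)=\Gamma(e^{-\mu t}y).
\]
The energy, and hence $f_\infty$, is constant along $\Gamma$. So $h_0\circ\Gamma$ is a positive
multiple of $e^{-2\phi\circ\Gamma}$. This analytic function is bounded and nonconstant, and therefore
it is not a polynomial. We may thus choose $N\ge k+1$ with $(h_0\circ\Gamma)^{(N)}(0)\ne0$.

At $\nu=0$, we have $u(t,\Gamma(y))=h_0(\Gamma(e^{\mu t}y))$. Differentiating $N$ times at $y=0$ gives
\[
D^Nu(t,z_0)[e_-]^N+O\big(\|u(t)\|_{C^{N-1}}\big)=e^{N\mu t}(h_0\circ\Gamma)^{(N)}(0).
\]
The error term is $o(e^{N\mu t})$ by \eqref{sup}. Hence \eqref{limit} gives
$\ell_0(h_0)=(h_0\circ\Gamma)^{(N)}(0)\ne0$. The holomorphic function $\nu\mapsto\ell_\nu(h_0)$
therefore has finitely many zeros in the compact subset $[0,(k-\frac12)\mu]$ of the disc. Step~3
applies to every other value of $\nu=\sigma/\e$ with $\omega_k>0$. This proves (iii).
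\end{proof}

\section{Examples}
\label{sec:ex}

In both examples $d=1$ and $\sigma=2$, the value used in the experiments of \cite{LWZZ}. Those
experiments use inflow data and the final time $0.1$, so our long-time results on the torus do not
conflict with them.

\subsection{Problem I: a barrier of unit height}

Let $\phi=\cos^2\pi x$ and $f(0,x,v)=M(v)$. Then $\mu=\sqrt2\,\pi$ and $\kappa=\sqrt2/\pi$.
Table~\ref{tab} lists the thresholds, all of which are smaller than one.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $k=1$ & $k=2$ & $k=3$\\
\hline
Stability of the loss, $\kappa/k$ & $0.450$ & $0.225$ & $0.150$\\
\hline
Convergence of smooth solutions, $\kappa/(k-\frac12)$ & $0.900$ & $0.300$ & $0.180$\\
\hline
\end{tabular}
\caption{Problem I. Threshold values of $\e$ in $H^k$, rounded to three decimals.}
\label{tab}
\end{table}

Take $\e>2\kappa$, outside the finite exceptional set for $k=1$. By \eqref{rate}, any approximation
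with $\|f_\theta(T)-f(T)\|_{H^1(O)}\le1$ satisfies
\[
\|f_\theta(T)\|_{W^{1,\infty}(O)}\ge e^{(\omega_1-o(1))T}\qquad\text{as }T\to\infty .
\]
This lower bound does not depend on the loss, the architecture or the training method.

The same solution shows that the decay of Fisher information in \cite{Evans,Mon} does not extend to
all smooth periodic potentials. By the maximum principle, $F=f/f_\infty$ stays between two positive
constants. Also, $\nabla h-\sqrt{f_\infty}\,\nabla F=F\nabla\sqrt{f_\infty}$ stays bounded in $L^2$.
Therefore
\[
\lim_{t\to\infty}\frac1t\log\iint\frac{|\nabla_{x,v}F|^2}{F}\,f_\infty\,dx\,dv=2\omega_1>0 .
\]
Meanwhile, the relative entropy is at most $\|h^\circ\|^2$, which decays exponentially by
Lemma~\ref{lem:L2}.

\subsection{Problem II: a weak oscillating field}

Let $\phi=n^{-3/2}\cos2\pi nx$. Then $\|\phi\|_{C^1}\to0$ as $n\to\infty$, but $\mu=2\pi n^{1/4}$ and
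$\kappa=n^{-1/4}/\pi\to0$. For any fixed $\e$ and all large $n$, both $\cC_1(\e,T)$ and the $H^1$
norms of generic smooth solutions grow exponentially. Thus the smallness in $C^2$ assumed in
\cite{MN,LWZZ} cannot be replaced by smallness of the potential and the field.

\section{Conclusions and future work}

For smooth stationary potentials on the torus, the weak-potential assumption in the $H^k$ analysis of
APNNs can be replaced by $k\e<\kappa$, and the estimate fails outside this range. In one dimension,
with a constant kernel and nondegenerate critical points, smooth solutions converge in $H^k$ on the
larger range $(k-\frac12)\e<\kappa$, and generic ones grow exponentially when $(k-\frac12)\e>\kappa$.

We have not determined the behavior at $(k-\frac12)\e=\kappa$, or whether the exceptional set in
Theorem~\ref{thm:smooth}(iii) is empty. The threshold for smooth solutions in higher dimensions, and
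the corresponding questions for the Boltzmann--Poisson system, also remain open.

\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:L2}.}
We use the modified entropy of \cite{DMS}, in the form based on a Poisson equation; see also
\cite{CLW}. For $h$ of zero mass, write $Ph=r\sqrt{f_\infty}$. Solve
$-\nabla\cdot(\rho_\infty\nabla\psi)=\rho_\infty r$ on $\T^d$, and put
$Bh=v\cdot\nabla\psi\,\sqrt{f_\infty}$. Then $B=BP$ and $PB=0$. Elliptic regularity gives
$\|Bh\|+\|XBh\|\le C\|Ph\|$, and
\[
(XPh,Bh)=\frac12\int\rho_\infty\nabla r\cdot\nabla\psi\,dx=\frac12\|Ph\|^2 .
\]
For $Xh$, the right-hand side of the elliptic equation is $\nabla_x\cdot\int vh^\perp\sqrt{f_\infty}\,dv$.
Hence $\|BXh\|\le C\|h^\perp\|$. By \eqref{err}, for $\e\le\e_0$,
\begin{align*}
\e\frac d{dt}(h,Bh)&=-\tfrac12\|Ph\|^2+(h^\perp,XBh)+(\e^{-1}Lh^\perp+b,Bh)+(h^\perp,\e Ba-BXh)\\
&\le-\tfrac14\|Ph\|^2+C\big(\e^{-2}\|h^\perp\|^2+\|a\|^2+\|b\|^2\big),\\
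\frac d{dt}\|h\|^2&\le-\sigma_0\e^{-2}\|h^\perp\|^2+2\|a\|\,\|Ph\|+\sigma_0^{-1}\|b\|^2 .
\end{align*}
For a small fixed $\delta>0$, the functional $\mathcal E=\|h\|^2+\delta\e(h,Bh)$ is equivalent to
$\|h\|^2$, uniformly in $\e\le\e_0$. For some $c_1>0$, it satisfies
\[
\frac{d\mathcal E}{dt}\le-c_1\big(\|h\|^2+\e^{-2}\|h^\perp\|^2\big)+C\big(\|a\|^2+\|b\|^2\big).
\]
Multiply by $e^{ct}$, with $c$ small, and integrate. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:av}.}
Averaging with a smooth force is treated in \cite{BJ}. We give a direct proof by the commutator
method of \cite{JLT,AL}. Let $\zeta=(\xi,\eta)$ be dual to $(x,v)$, let
$\jb\zeta=(1+|\zeta|^2)^{1/2}$, and set
\[
\Theta(\xi,\eta)=\frac{\xi\cdot\eta}{\jb\zeta\jb\eta}.
\]
Then $|\Theta|\le1$, $|\eta|\,|\nabla_\xi\Theta|\le2$, and
\[
\xi\cdot\nabla_\eta\Theta
=\frac{|\xi|^2\jb\eta^2-(\xi\cdot\eta)^2}{\jb\zeta\jb\eta^3}-\frac{(\xi\cdot\eta)^2}{\jb\zeta^3\jb\eta}
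\ge\frac{|\xi|^2}{\jb\zeta\jb\eta^3}-1\ge\frac{\jb\xi}{\jb\eta^3}-2 .
\]
Let $E=\nabla\phi$. For fixed $\eta$, the commutator $[\Theta(D),E\cdot\nabla_v]$ has the kernel
\[
\big(\Theta(\xi,\eta)-\Theta(\xi',\eta)\big)\,i\eta\cdot\widehat E(\xi-\xi').
\]
Its modulus is at most $2|\xi-\xi'|\,|\widehat E(\xi-\xi')|$, which is summable. So the commutator is
bounded on $L^2$. With $F=\partial_tu+Xu$, we have
\[
\frac d{dt}(\Theta(D)u,u)=-\big((\xi\cdot\nabla_\eta\Theta)(D)u,u\big)
-\big([\Theta(D),E\cdot\nabla_v]u,u\big)+2\operatorname{Re}(\Theta(D)u,F).
\]
Integrate in time, and use $\|u(T)\|^2\le\|u(0)\|^2+\int_0^T(\|u\|^2+\|F\|^2)\,dt$. This proves the
case $k=0$. For general $k$, apply it to $\partial_x^\alpha u$ with $|\alpha|\le k$, noting that
$\|[\partial_x^\alpha,X]u\|\le C\|u\|_k$. \qed

\end{document}
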